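\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\tO}{\widetilde O}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{Let an Adversary Set the No-Choice: Near-Optimal Assortment Optimization against Arbitrary Outside Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online assortment optimization under the Plackett--Luce (multinomial logit) model when the No-Choice option is controlled by an adversary. The $K$ items have fixed unknown scores. The appeal of buying nothing is hidden and may change in every round, as it does when competitors change their offers. Algorithms that use No-Choice as their unit of measurement can suffer linear regret here, while treating all scores as adversarial costs regret of order $\sqrt{K^mT}$ for assortments of size $m$. We give an algorithm with regret $\tO(\sqrt{KT}+K^2)$ against any adversary who reacts to past assortments and to whether they sold. The bound holds for every family of feasible assortments and has no dependence on the scores. Under a capacity constraint the algorithm runs in polynomial time, and for $T\ge K^3$ it matches, up to logarithms, the lower bound for a fixed No-Choice. The main new tool is \emph{sealed rank-breaking}, which decides which comparisons to combine before reading their outcomes.
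\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who displays a few items and records which one is bought learns only about relative preferences. The usual model of this feedback is the Plackett--Luce (PL) model, in which item $i$ is chosen with probability proportional to a score $\theta_i$. A customer who walks away is said to choose the No-Choice (NC) item, which has a score $\theta_0$ of its own.

The NC item stands for everything outside the seller's control, including the offers of rival sellers. It is therefore the parameter least likely to stay fixed. Its changes also matter. When NC is weak the seller should display expensive items, and when it is strong the seller should display popular ones.

Saha and Gaillard \cite{SG24} used \emph{rank-breaking}, the extraction of pairwise comparisons from choices, to reduce the reliance of assortment algorithms on NC. Their estimates still end in a comparison with an NC item of fixed positive score, and they ask what role this item really has to play. We show that, for long horizons, it can be handed to an adversary at only a polylogarithmic cost in regret.

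\textbf{Problem (Informal): Active Optimal Assortment (AOA) with Adversarial No-Choice.}
There are $K$ items with known prices $r_i\in[0,1]$ and unknown scores $\theta_i>0$. In round $t$ an adversary secretly picks $\theta_{0,t}\in[0,\infty]$, and the learner offers a set $S_t$. Item $i\in S_t$ is sold with probability $\theta_i/(\theta_{0,t}+\sum_{j\in S_t}\theta_j)$. The learner sees only its own sales and competes with the best fixed assortment. Section~\ref{sec:prob} gives a more general version, in which the utility of NC has an arbitrary distribution and the benchmark may switch.

\textbf{Related Works and Limitations:} Earlier results fall into three groups. Here $m$ is the largest assortment size and $\theta_{\max}=\max_i\theta_i/\theta_0$.

\textbullet\ \emph{Fixed NC.} Agrawal et al.\ \cite{AAGZ} obtain regret $\tO(\sqrt{KT})$ when $\theta_{\max}\le1$, which is optimal up to logarithms \cite{CW}. For $\theta_{\max}\ge1$, Saha and Gaillard \cite{SG24} obtain $\tO(\sqrt{\min\{\theta_{\max},K\}KT})$ as $T\to\infty$. Their proof has an additive term of order $K^2m^2\theta_{\max}^2\log T$. Zhang et al.\ \cite{ZHSBZ} obtain a leading term $\tO(\sqrt{dT})$ for $d$-dimensional linear utilities, with an additive term that depends on the curvature of the model. All these analyses require the choice model to stay fixed.

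\textbullet\ \emph{Limited change.} Foussoul et al.\ \cite{FGG} bound dynamic regret by the number or total size of the changes in the scores. Chen et al.\ \cite{CKW} allow a fraction of outlier customers. These bounds are linear in $T$ when NC changes substantially in most rounds.

\textbullet\ \emph{All scores adversarial.} For fixed $m$, Chen, Han and Wang \cite{CHW} prove that the minimax regret is of order $\min\{T,\sqrt{K^mT}\}$; see also \cite{CP}. In that model one can do no better than treat every assortment as a separate arm. To our knowledge, this was also the best available guarantee when only NC is adversarial.

This leaves two questions.
\begin{center}
\emph{(1) Is regret $\mathrm{poly}(K)\sqrt T$ possible with no assumption on the strength or stability of NC?}

\emph{(2) If so, is the problem any harder than the one with a fixed, dominant NC?}
\end{center}

\textbf{Our Contributions:}
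\begin{enumerate}
\item \textbf{Polynomial regret with an adversarial NC.} Section~\ref{sec:alg} gives an algorithm with regret $\tO(K\sqrt T)$ against an adversary who sees all past offers and choices (Theorem~\ref{thm:open}). It never estimates the NC score.

\item \textbf{The optimal rate.} Section~\ref{sec:sealed} improves the regret to $\tO(\sqrt{KT}+K^2)$ when the adversary sees whether a sale occurred but not which item was sold (Theorem~\ref{thm:main}, our main result). Both theorems are non-asymptotic, uniform over all scores, and valid for arbitrary feasible families. Both algorithms run in polynomial time under a capacity constraint.

\item \textbf{Competing sellers.} Sellers who share a PL market, and see only their own sales, approach a coarse correlated equilibrium at a rate that does not depend on how many sellers there are (Section~\ref{sec:game}).
\end{enumerate}

\section{Problem Setup}\label{sec:prob}

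\textbf{Notation.} Let $[n]=\{1,\dots,n\}$ and $\lambda=\lceil10\log T\rceil$, with natural logarithms. The symbol $\lesssim$ hides an absolute constant, and $\tO$ also hides an absolute power of $\lambda$. For $i\in S$ and $V\subseteq[K]$ we write
\[
\Theta_S=\sum_{a\in S}\theta_a,\qquad p_S(i)=\frac{\theta_i}{\Theta_S},\qquad p_S(V)=\sum_{a\in S\cap V}p_S(a),\qquad \gamma_{ij}=\frac{\theta_i}{\theta_j}.
\]

\subsection{Formulation}
The learner knows $K\ge2$, the horizon $T$, the prices $r\in[0,1]^K$, and a nonempty family $\cS$ of nonempty subsets of $[K]$. The scores $\theta\in(0,\infty)^K$ are unknown and unrestricted. By a \emph{capacity constraint} we mean $\cS=\{S:1\le|S|\le m\}$ or $\cS=\{S:|S|=m\}$.

In round $t$ the adversary chooses a probability measure $\mu_t$ on $[0,\infty]$, which defines the \emph{sale curve}
\[
F_t(z)=1-\int e^{-z\tau}\,\mu_t(d\tau),\qquad z>0.
\]
The learner simultaneously chooses $S_t\in\cS$, possibly at random.

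\subsection{Feedback model}
The learner observes only $i_t\in S_t\cup\{0\}$. Given the past, $\mu_t$ and $S_t$,
\begin{equation}\label{eq:model}
\P(i_t=i)=F_t(\Theta_{S_t})\,p_{S_t}(i),\qquad i\in S_t .
\end{equation}
Let $Y_t=\ind\{i_t\ne0\}$ indicate a sale.

\begin{rem}
If $\mu_t$ is exponential with rate $\theta_{0,t}$, then $F_t(z)=z/(\theta_{0,t}+z)$, which is the model of Section~\ref{sec:intro}. A point mass at $\infty$ removes NC altogether. In general, \eqref{eq:model} is the random utility model in which the items have Gumbel utilities and the utility of NC has any distribution (Appendix~\ref{app:prelim}).
\end{rem}

The adversary knows $\theta$ and the algorithm, and has private randomness. It is \emph{fully adaptive} if $\mu_t$ may depend on $(S_{t'},i_{t'})_{t'<t}$. It is \emph{item-blind} if $\mu_t$ depends on the past only through $(S_{t'},Y_{t'})_{t'<t}$. Every sequence $\mu_1,\dots,\mu_T$ fixed in advance is item-blind.

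\subsection{Performance Objective}
The expected revenue of $S$ in round $t$ is $\cR_t(S)=F_t(\Theta_S)\sum_{i\in S}r_ip_S(i)$. For a given integer $P\ge1$, the (pseudo-)regret is
\[
\Reg_T(P)=\max_{S_1^*,\dots,S_T^*}\E\sum_{t=1}^T\big(\cR_t(S_t^*)-\cR_t(S_t)\big),
\]
where the maximum is over sequences in $\cS$ with at most $P$ constant pieces. The main case is $P=1$, which for a fixed NC score is the weighted regret of \cite{SG24}. We assume $T\ge\max\{PK,10\}$, since our bounds are trivial otherwise.

\begin{rem}
Deterministic algorithms, including those of \cite{AAGZ,SG24}, can have linear regret. Take $m=1$, $\theta=(1,81)$ and $r=(1,\frac12)$. An item-blind adversary can predict each offer. It sets $\theta_{0,t}=9$ when item 1 is offered, so the two revenues are $(0.1,0.45)$. Otherwise it sets $\theta_{0,t}=0$, so they are $(1,0.5)$. In every round the learner earns at least $1/6$ less than the average of the two items.
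\end{rem}

\section{AOA with Adversarial No-Choice: A First Algorithm}\label{sec:alg}

The revenue of a set is the product of its average price, which is fixed, and its sale probability, which is adversarial. We learn the first by optimism and the second by exponential weights. The sale probability depends on $S$ only through $\Theta_S$, but there is no common unit in which to measure $\Theta_S$. We therefore measure it against a \emph{pivot} item in $S$, developing the adaptive pivots of \cite{SG24}.

\subsection{Algorithm Design}\label{sec:design}
The quantities below are recomputed at the start of each round, and we often omit the index $t$.

\textbf{Pairwise intervals.} Each round is declared \emph{open} or \emph{sealed} by an independent fair coin. For $i\ne j$, let $w_{ij}$ count the past open rounds in which $i$ was sold while $j$ was on offer. Set
\begin{equation}\label{eq:interval}
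\gamma_{ij}^+=\bigg(\frac{\sqrt{w_{ij}}+\sqrt\lambda}{(\sqrt{w_{ji}}-\sqrt\lambda)_+}\bigg)^2,\qquad \gamma_{ij}^-=\frac1{\gamma_{ji}^+},\qquad\gamma_{jj}^\pm=1,
\end{equation}
with $1/0=\infty$ and $1/\infty=0$. Put $w_0=144\lambda$ and $N_{ij}=\max\{w_{ij},w_0\}$. A pair $(i,j)$ is \emph{mature} if $i=j$ or $\min\{w_{ij},w_{ji}\}\ge w_0$. For a mature pair let $\delta_{ij}=\log(\gamma^+_{ij}/\gamma^-_{ij})$.

Round $\gamma_{ij}^-$ down to $\ell_{ij}$, and $\gamma^+_{ij}$ up to $u_{ij}$, on the grid of multiples of $1/(KT)$. For $j\in S$, let $M=M(S,j)$ be the set of $i\in S$ for which $(i,j)$ is mature. Define the following functions of $(S,j)$:
\[
L=\sum_{i\in S}\ell_{ij},\quad U=\sum_{i\in S}u_{ij},\quad A=\sum_{i\in S}r_iu_{ij},\quad D=\sum_{i\in S\setminus M}\gamma^+_{ij},\quad \omega=\frac{U-L}{L}.
\]
Thus $L\ge1$, and $[L,U]$ is a confidence interval for $\Theta_S/\theta_j$ with relative width $\omega$.

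\textbf{Random pivots.} Before the first round, relabel the items uniformly at random and give label $j$ the \emph{budget} $\beta_j=4\lambda^2K/j$. Item $j$ will be responsible only for sets with $\Theta_S/\theta_j\le\beta_j$. A few items can therefore serve as pivots for large sets, while the total budget is only $\sum_j\beta_j\le4\lambda^3K$.

\textbf{Optimistic experts.} The set $\cX$ of experts consists of the pairs $e=(j,x)$, where $j\in[K]$ and $x$ is a grid point in $[1,\beta_j]$. Each expert recommends a set $S(e)\in\cS$ with a multiplier $v(e)$. There are three cases.
\begin{itemize}
\item \emph{Scouting.} Suppose some $S\in\cS$ containing $j$ has $L\le\beta_j$ and $D>1$. Then all experts $(j,\cdot)$ recommend one such set, with $v=\beta_j/L$.
\item \emph{Regular.} Otherwise, $(j,x)$ recommends a set that maximizes $A$ among those $S\in\cS$ with
\begin{equation}\label{eq:eligible}
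j\in S,\qquad L\le x\le U,\qquad \sum_{i\in S\cap[s]}u_{ij}\ge \frac{x}{\beta_s}\quad\text{for }s=j,\dots,K.
\end{equation}
Its multiplier is $v=A/x$. The last condition is used in Section~\ref{sec:sealed}.
\item \emph{Idle.} If the expert is not scouting and no set satisfies \eqref{eq:eligible}, it recommends a default set, with $v=0$.
\end{itemize}

\textbf{Reward estimates.} We split the non-idle experts into blocks. The scouting experts with pivot $j$ form one block $B$, with feature $\phi(e)=1$ and width $\omega_B=0$. Regular experts share a block when they have the same pivot, the same $\lceil\log_2x\rceil$, and the same value of
\[
\omega_B=2^{\lceil\log_2(\omega(S(e),j)+1/T)\rceil}.
\]
Their features are $\phi(e)=(1,x,\dots,x^{\lambda-1})$. Write $j(B)$ for the pivot of $B$. Matrix inverses are taken on the span of the block's features.

For each block choose a distribution $\nu_B$ on $B$ with
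\begin{equation}\label{eq:design}
\phi(e)^\top\big(\E_{\nu_B}\phi\phi^\top\big)^{-1}\phi(e)\le2\lambda\qquad\text{for all }e\in B.
\end{equation}
One exists by the Kiefer--Wolfowitz theorem (Appendix~\ref{app:prelim}). Given a distribution $\pi_t$ on $\cX$, the learner follows an expert $e_t$ drawn from
\begin{equation}\label{eq:q}
q_t=(1-\varepsilon_t)\pi_t+2\lambda\eta\sum_B\beta_{j(B)}\nu_B,\qquad \varepsilon_t=2\lambda\eta\sum_B\beta_{j(B)},
\end{equation}
where $\eta$ is the learning rate. For $e,e'\in B$ let
\[
H_t(e,e')=\phi(e)^\top\Big(\sum_{e''\in B}q_t(e'')\phi(e'')\phi(e'')^\top\Big)^{-1}\phi(e').
\]
If $e$ and $e_t$ lie in the same block $B$, set
\begin{equation}\label{eq:ghat}
\widehat g_t(e)=Y_t\,v(e)\big(H_t(e,e_t)+\omega_B|H_t(e,e_t)|\big).
\end{equation}
Otherwise set $\widehat g_t(e)=0$. The second term in \eqref{eq:ghat} compensates for the error made in treating $\Theta_{S(e)}$ as $\theta_jx$.

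\begin{algorithm}[h]
\caption{AOA with adversarial No-Choice}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{init:} relabel the items at random; let $\eta=(16\lambda^6)^{-1}\sqrt{P/(KT)}$ and $\pi_1$ be uniform on $\cX$
\FOR{$t=1,\dots,T$}
\STATE Compute the intervals, recommendations, blocks and $q_t$
\STATE Draw $e_t=(j_t,x_t)\sim q_t$, offer $S_t=S(e_t)$, and observe $i_t$
\STATE Set $\pi_{t+1}(e)=\big(1-\frac1T\big)\dfrac{\pi_t(e)\exp(\eta\widehat g_t(e))}{\langle\pi_t,\exp(\eta\widehat g_t)\rangle}+\dfrac1{T|\cX|}$
\STATE Toss the coin. If the round is open and $Y_t=1$, increment $w_{i_tj}$ for all $j\in S_t\setminus\{i_t\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The update is exponential weights with fixed share \cite{ACFS,HW}. The first term of \eqref{eq:ghat} is the usual linear bandit estimator \cite{DHK,BCK}. Finite-dimensional approximation of smooth adversarial losses appears in \cite{CPB}, and optimism about a fixed part of an adversarial environment appears in \cite{JJLSY}.

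\subsection{Analysis: Concentration and Pivot Lemmas}
All proofs are in Appendix~\ref{app:proofs}. Call the intervals \emph{valid} if $\gamma_{ij}\in[\gamma_{ij}^-,\gamma_{ij}^+]$ for all $i,j$.

\begin{lemma}\label{lem:conc}
With probability at least $1-2T^{-7}$, the intervals \eqref{eq:interval} are valid in every round. The following bounds always hold.
\begin{enumerate}
\item[(a)] If $i\ne j$ and $(i,j)$ is mature, then $\gamma_{ij}^+\le2\gamma_{ij}^-$ and $\delta_{ij}^2\le50\lambda(1/N_{ij}+1/N_{ji})$.
\item[(b)] If $(i,j)$ is not mature, then $\min\{1,\gamma^+_{ij}\}\le2w_0/N_{ji}$ and $N_{ij}\le2w_0\max\{1,\gamma^-_{ij}\}$.
\end{enumerate}
\end{lemma}

Say that $j\in S$ is a \emph{good pivot} for $S$ if $p_S(j)\ge1/\beta_j$ and $p_S([s])\ge1/\beta_s$ for $s=j,\dots,K$.

\begin{lemma}\label{lem:pivot}
Any set fixed before the relabeling has a good pivot with probability at least $1-T^{-9}$.
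\end{lemma}

We measure how much a sale from $S$ teaches us about $j\in S$ by
\[
\Pi(S,j)=\sum_{i\in S\setminus\{j\}}\Big(\frac{p_S(i)}{N_{ij}}+\frac{p_S(j)}{N_{ji}}\Big),
\]
and set $\Pi(S,j)=0$ for $j\notin S$.

\begin{lemma}\label{lem:progress}
For every $j$ we have $\E\sum_tY_t\Pi_t(S_t,j)\le4K\lambda$. If the intervals are valid and $j\in S$, then
\begin{align}
D>1&\quad\Longrightarrow\quad 1/L\le12w_0\Pi(S,j),\label{eq:scout}\\
D\le1&\quad\Longrightarrow\quad \omega\le8w_0\Pi(S,j)+8\sum_{i\in M}p_S(i)\delta_{ij}+8/T.\label{eq:width}
\end{align}
\end{lemma}

\subsection{Analysis: Regret}
The next lemma reduces regret to estimation error. We state it in a form that also covers Section~\ref{sec:sealed}.

\begin{lemma}\label{lem:reduction}
Run Algorithm~\ref{alg:main}, possibly replacing the intervals of mature pairs by nonempty subintervals computed from the past. Let $\cE_t$ be an event determined before round $t$ on which the intervals of that round are valid, and suppose $\P(\cE_t^c)\le4T^{-7}$ for all $t$. Then $\Reg_T(P)=\tO(\sqrt{PKT}+K^2+\Delta)$, where
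\[
\Delta=\E\sum_{t=1}^TI_t\sum_{i\in M(S_t,j_t)}p_{S_t}(i)\,\delta_{ij_t},\qquad I_t=Y_t\ind\{\cE_t,\ e_t\text{ is regular}\}.
\]
\end{lemma}

\begin{theorem}[Fully adaptive adversary]\label{thm:open}
For all $\theta,r,\cS$ and every fully adaptive adversary, Algorithm~\ref{alg:main} satisfies
\[
\Reg_T(P)=\tO\big(\sqrt{PKT}+K\sqrt T\big).
\]
Under a capacity constraint it uses $\mathrm{poly}(K,T)$ arithmetic operations.
\end{theorem}

\begin{proof}[Proof sketch]
Let $j$ be a good pivot of the benchmark $S^*$, and consider the expert $(j,x)$ with $x\approx\Theta_{S^*}/\theta_j$. While it scouts, its multiplier makes its expected estimated reward at least $\cR_t(S^*)$. By \eqref{eq:scout}, these inflated rewards cost $\tO(K\sum_j\beta_j)=\tO(K^2)$ in total. When the expert is regular, $S^*$ satisfies \eqref{eq:eligible}. The estimate is then again optimistic, because $F_t$ is nearly a polynomial on each dyadic interval. The blocks have total dimension $\tO(K)$, which gives the term $\sqrt{PKT}$. Estimating $K^2$ ratios separately gives $\Delta=\tO(K\sqrt T)$.
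\end{proof}

\section{Optimal Dependence on $K$ with Sealed Rank-Breaking}\label{sec:sealed}

The extra factor $\sqrt K$ in Theorem~\ref{thm:open} comes from treating the pairs separately. Since log-ratios add along paths, we would like to estimate $\log\gamma_{ab}$ by averaging over many short paths of comparisons from $a$ to $b$. The difficulty is that the available paths depend on earlier outcomes, which biases the average. A union bound over all score vectors would cost the same factor $\sqrt K$.

We avoid the bias by recording \emph{which} items were compared while leaving the winner unread. An outcome is read only after it has been assigned to a path, and it is then used once. This is compatible with Algorithm~\ref{alg:main} because the update \eqref{eq:ghat} uses $Y_t$ but not the identity of the item sold.

\textbf{Sealed comparisons.} Let $J=\lceil\log_2K\rceil$, and call $2,4,\dots,2^J$ the \emph{scales}. In a sealed round in which $e_t$ is regular and $Y_t=1$, put $j=j_t$ and $M=M(S_t,j)$, and do the following.
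\begin{enumerate}
\item Give every pair $a,b\in M$ that has no \emph{offset} yet the offset $c_{ab}=\gamma^-_{aj}/\gamma^-_{bj}$. Offsets never change afterwards. They satisfy $c_{aa}=1$ and $c_{ba}=1/c_{ab}$.
\item Draw a scale $s$ uniformly. Let $V=M\cap[s]$ and, for $a,b\in V$,
\[
z_a=\sum_{i\in V}c_{ia},\qquad \sigma(b\mid a)=\frac1{c_{ab}z_a+z_b}.
\]
\item If $i_t\in V$, draw a \emph{decoy} $b\in V\setminus\{i_t\}$ with probability $\sigma(b\mid i_t)$, and no decoy with the remaining probability. This is possible because $\sigma(b\mid a)\le c_{ba}/z_a$.
\item If a decoy $b$ was drawn, record the unordered pair $\{i_t,b\}$. The bit saying which of the two was sold goes, unread, into the current \emph{envelope} of that pair at scale $s$.
\end{enumerate}
No other use is made of the identity of an item sold in a sealed round. An envelope is \emph{full} when it holds $\lambda$ bits, and the pair then starts a new one. Opening a full envelope gives the estimate $\log c_{ab}+Z_{ab}$ of $\log\gamma_{ab}$, where
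\[
Z_{ab}=\sum_{k=1}^{\lambda}\frac{\ind\{\text{the first $k$ bits all say }a\}-\ind\{\text{the first $k$ bits all say }b\}}{k}.
\]

\textbf{Certificates.} For each scale $s$ and integer $h\ge1$ we keep two initially empty graphs on $[s]\cap[K]$. The multigraph $G_{s,h}$ has full, unopened envelopes as its edges. The graph $C_{s,h}$ has \emph{certificates} as its edges. The \emph{level} of a pair $a\ne b$ at scale $s$ is the least $h$ such that $C_{s,h}$ has no $a$--$b$ path with at most $\lambda$ edges.

Put $n_h=8\lambda^44^h$. Suppose an envelope of $\{a,b\}$ at scale $s$ becomes full while the pair has level $h$. Greedily collect edge-disjoint $a$--$b$ paths with at most $\lambda$ edges in $G_{s,h}$, stopping when there are $n_h$ of them or no further one exists.
\begin{itemize}
\item If fewer than $n_h$ paths are found, leave them in place and add the new envelope to $G_{s,h}$.
\item Otherwise, discard the new envelope. Open the envelopes on the paths and delete them from $G_{s,h}$. Sum their estimates along each path from $a$ to $b$, and let $y_{ab}=-y_{ba}$ be the average over the paths. Add the edge $ab$ to $C_{s,h}$, with estimate $y_{ab}$ and radius $2^{-h}$.
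\end{itemize}

\textbf{Refined intervals.} Let $\dist$ be the shortest-path distance in the union of all the graphs $C_{s,h}$, with radii as edge lengths. For a mature pair $i\neq j$ at finite distance, let $y$ be the sum of the estimates along a shortest path from $i$ to $j$. Intersect the interval \eqref{eq:interval} with $[e^{y-\dist(i,j)},e^{y+\dist(i,j)}]$, unless the intersection is empty. Algorithm~\ref{alg:main} now uses the resulting endpoints as $\gamma^\pm_{ij}$.

\begin{theorem}[Main result]\label{thm:main}
For all $\theta\in(0,\infty)^K$, all $r\in[0,1]^K$, every family $\cS$ and every item-blind adversary, Algorithm~\ref{alg:main} with sealed rank-breaking satisfies
\[
\Reg_T(P)=\tO\big(\sqrt{PKT}+K^2\big).
\]
The hidden factor depends on $T$ alone. Under a capacity constraint the algorithm uses $\mathrm{poly}(K,T)$ arithmetic operations.
\end{theorem}

\begin{rem}
For assortments of size at most $m\le K/4$, Chen and Wang \cite[Thm.~1]{CW} prove that every algorithm has worst-case regret $\Omega(\min\{T,\sqrt{KT}\})$ with a fixed NC score. Hence, for $P=1$ and $T\ge K^3$, the minimax regret with an item-blind adversarial NC is $\sqrt{KT}$ up to logarithmic factors. The upper bound also applies when NC is absent, a case raised in the conclusion of \cite{SG24}.
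\end{rem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
No decision depends on an unread bit, so the bits on the chosen paths are conditionally independent and the certificates are accurate. The graph $C_{s,h}$ has no short cycles, and hence has $O(s)$ edges. A related argument bounds the size of $G_{s,h}$. As a result, only $\tO(s4^h+s^2)$ bits are ever recorded at scale $s$ and level $h$.

To bound $\Delta$, we connect a random item of $S_t$ to the pivot through random items of $S_t\cap[s]$ at decreasing scales. By \eqref{eq:eligible}, the links at scale $s$ are sampled at rate about $s/K$. This lower rate is offset by the smaller number of vertices. Links of level $h$ therefore occur $\tO(K4^h+K^2)$ times in expectation, each with error $\tO(2^{-h})$. Summing over levels gives $\Delta=\tO(\sqrt{KT}+K^2)$.
\end{proof}

Several ingredients here are borrowed. Keeping a design independent of the data it will use goes back to Auer \cite{Auer}, whose elimination scheme relies on stationary rewards. Decoys resemble noise-contrastive estimation \cite{GH}. The graph $C_{s,h}$ is a greedy spanner \cite{ADDJS}, and our bound on $G_{s,h}$ adapts the analysis of fault-tolerant spanners in \cite{BP,DR}. Koutis \cite{Koutis} uses disjoint short paths from spanners to certify small effective resistance.

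\section{Application: Competing Sellers}\label{sec:game}

Suppose several sellers own disjoint sets of at most $K$ items each, with fixed prices in $[0,1]$. In each round they choose assortments simultaneously. A customer then chooses from the union according to a PL model with NC score $\theta_0\ge0$. Besbes and Saur\'e \cite{BS} study equilibria of such markets with known scores. Here the scores are unknown, and each seller sees only its own sales.

A distribution over assortment profiles is an \emph{$\epsilon$-coarse correlated equilibrium} if no seller can gain more than $\epsilon$ in expected revenue by switching to a fixed assortment.

\begin{corollary}
If each seller independently runs the algorithm of Theorem~\ref{thm:main} with $P=1$, the law of the profile in a uniformly random round is an $\epsilon$-coarse correlated equilibrium with $\epsilon=\tO(\sqrt{K/T}+K^2/T)$.
\end{corollary}

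\begin{proof}
Fix a seller. It faces \eqref{eq:model}, with $\theta_{0,t}$ equal to $\theta_0$ plus the total score offered by its rivals. When it makes a sale, the rivals all observe no sale, whichever item was bought. Otherwise their observations depend only on their own offers and fresh randomness. The rivals thus form an item-blind adversary. The gain from a fixed deviation is at most $\Reg_T(1)/T$.
\end{proof}

\section{Conclusion}

Assortment learning does not need a stable No-Choice item. If the relative scores of the seller's own items are fixed, the rate $\sqrt{KT}$ survives arbitrary hidden changes in the outside option. This contrasts with the rate $\sqrt{K^mT}$ that holds when all scores can change. Our results are theoretical: the logarithmic factors and the polynomial running time are large, and we report no experiments.

\textbf{Future Works.} We do not know whether the additive $K^2$ can be removed under a capacity constraint with an adversarial NC. For fully adaptive adversaries, a gap between $\sqrt{KT}$ and $K\sqrt T$ remains. It would also be useful to obtain high-probability bounds and to adapt to an unknown $P$.

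\begin{thebibliography}{99}\small
\bibitem{AAGZ} S.~Agrawal, V.~Avadhanula, V.~Goyal and A.~Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. \emph{Operations Research}, 2019.
\bibitem{ADDJS} I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph and J.~Soares. On sparse spanners of weighted graphs. \emph{Discrete Comput.\ Geom.}, 1993.
\bibitem{Auer} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 2002.
\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J.\ Comput.}, 2002.
\bibitem{BS} O.~Besbes and D.~Saur\'e. Product assortment and price competition under multinomial logit demand. \emph{Production and Operations Management}, 2016.
\bibitem{BP} G.~Bodwin and S.~Patel. A trivial yet optimal solution to vertex fault tolerant spanners. \emph{PODC}, 2019.
\bibitem{BCK} S.~Bubeck, N.~Cesa-Bianchi and S.~Kakade. Towards minimax policies for online linear optimization with bandit feedback. \emph{COLT}, 2012.
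\bibitem{CP} N.~Cesa-Bianchi and M.~Papini. $m$-set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.
\bibitem{CPB} N.~Chatterji, A.~Pacchiano and P.~Bartlett. Online learning with kernel losses. \emph{ICML}, 2019.
\bibitem{CHW} X.~Chen, Y.~Han and Y.~Wang. Adversarial combinatorial bandits with general non-linear reward functions. \emph{ICML}, 2021.
\bibitem{CKW} X.~Chen, A.~Krishnamurthy and Y.~Wang. Robust dynamic assortment optimization in the presence of outlier customers. arXiv:1910.04183, 2019.
\bibitem{CW} X.~Chen and Y.~Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. \emph{Operations Research Letters}, 2018.
\bibitem{DHK} V.~Dani, T.~Hayes and S.~Kakade. The price of bandit information for online optimization. \emph{NIPS}, 2007.
\bibitem{DR} M.~Dinitz and C.~Robelle. Efficient and simple algorithms for fault-tolerant spanners. \emph{PODC}, 2020.
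\bibitem{FGG} A.~Foussoul, V.~Goyal and V.~Gupta. MNL-bandit in non-stationary environments. arXiv:2303.02504, 2023.
\bibitem{GH} M.~Gutmann and A.~Hyv\"arinen. Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. \emph{AISTATS}, 2010.
\bibitem{HW} M.~Herbster and M.~Warmuth. Tracking the best expert. \emph{Machine Learning}, 1998.
\bibitem{JJLSY} C.~Jin, T.~Jin, H.~Luo, S.~Sra and T.~Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. \emph{ICML}, 2020.
\bibitem{Kha} L.~Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Math.\ Oper.\ Res.}, 1996.
\bibitem{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian J.\ Math.}, 1960.
\bibitem{Koutis} I.~Koutis. Simple parallel and distributed algorithms for spectral graph sparsification. \emph{SPAA}, 2014.
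\bibitem{SG24} A.~Saha and P.~Gaillard. Stop relying on no-choice and do not repeat the moves: Optimal, efficient and practical algorithms for assortment optimization. arXiv:2402.18917, 2024.
\bibitem{SG19} A.~Saha and A.~Gopalan. Active ranking with subset-wise preferences. \emph{AISTATS}, 2019.
\bibitem{ZHSBZ} Y.~Zhang, Y.~Han, H.~Shan, J.~Blanchet and Z.~Zhou. Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008, 2026.
\end{thebibliography}

\newpage
\appendix
\section*{\centering Supplementary: Let an Adversary Set the No-Choice}

\section{Preliminaries: Sale Curves, Designs and Girth}\label{app:prelim}

\subsection{Sale curves}
Give item $i$ the utility $\log\theta_i$ plus independent standard Gumbel noise. Give NC the independent utility $-\log\tau$, where $\tau\sim\mu_t$. Applying $u\mapsto e^{-u}$ turns the item utilities into independent exponential variables with rates $\theta_i$. Their minimum over $S$ is exponential with rate $\Theta_S$ and is independent of the minimizer, whose law is $p_S$. A sale occurs when the minimum is below $\tau$. This gives \eqref{eq:model}.

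\begin{lemma}\label{lem:curve}
Let $F$ be a sale curve.
\begin{enumerate}
\item[(a)] $F(z)$ is nondecreasing and $F(z)/z$ is nonincreasing.
\item[(b)] For each $z_0>0$, some polynomial of degree less than $\lambda$ is within $2^{-\lambda}$ of $F$ on $[z_0/2,z_0]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds for each function $1-e^{-z\tau}$ and is preserved by averaging. For (b), when $\tau<\infty$ we have
\[
e^{-z\tau}=\sum_{k\ge0}e^{-z_0\tau}\frac{(z_0\tau)^k}{k!}\Big(1-\frac z{z_0}\Big)^k .
\]
The coefficients are nonnegative and sum to one, and $0\le1-z/z_0\le\frac12$. The terms with $k\ge\lambda$ therefore contribute at most $2^{-\lambda}$. For $\tau=\infty$ the left side is zero. Now average over $\tau$.
\end{proof}

\subsection{Optimal designs}
For any finite set of vectors spanning a space of dimension $n$, there is a distribution $\nu$ on the set with $\phi^\top(\E_\nu\phi\phi^\top)^{-1}\phi\le n$ for all its members \cite{KW}. A distribution achieving $2n$ can be found with polynomially many arithmetic operations \cite{Kha}. This gives \eqref{eq:design}.

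\subsection{Graphs without short cycles}
We use the following standard fact. Two parallel edges count as a cycle.

\begin{lemma}\label{lem:girth}
A loopless multigraph on $n\le K$ vertices with no cycle of length at most $\lambda+1$ has at most $2n$ edges.
\end{lemma}
\begin{proof}
Otherwise, repeatedly deleting vertices of degree at most two leaves a nonempty subgraph of minimum degree at least three. A breadth-first search in it to depth $\lfloor\lambda/2\rfloor$ meets no vertex twice. It finds at least $2^{\lfloor\lambda/2\rfloor}>K$ vertices, a contradiction.
\end{proof}

\section{Omitted proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:conc}}
\begin{proof}
Fix $i\ne j$ and let $\alpha=\theta_i/(\theta_i+\theta_j)$. Given the past and the event that $w_{ij}+w_{ji}$ increases, $w_{ij}$ increases with probability $\alpha$, whatever $F_t$ and $S_t$ are. As in \cite{SG19}, these outcomes can thus be coupled with an initial segment of an i.i.d.\ Bernoulli$(\alpha)$ sequence.

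Let $W_n$ be the sum of the first $n$ terms of that sequence. The Chernoff bound and the inequality $\mathrm{kl}(y,\alpha)\ge(\sqrt y-\sqrt\alpha)^2$ give
\[
\P\big(|\sqrt{W_n}-\sqrt{n\alpha}|>\sqrt\lambda\big)\le2e^{-\lambda}.
\]
A union bound over ordered pairs and $n\le T$ has total probability at most $2K^2Te^{-\lambda}\le2T^{-7}$. Validity follows from $\sqrt{\gamma_{ij}}=\sqrt{n\alpha}/\sqrt{n(1-\alpha)}$ with $n=w_{ij}+w_{ji}$, the case $n=0$ being trivial.

For (a), put $y=\sqrt{\lambda/w_{ij}}$ and $y'=\sqrt{\lambda/w_{ji}}$. Both are at most $1/12$, so
\[
\frac{\gamma^+_{ij}}{\gamma^-_{ij}}=\Big(\frac{1+y}{1-y}\cdot\frac{1+y'}{1-y'}\Big)^2\le\Big(\frac{13}{11}\Big)^4<2,\qquad \delta_{ij}\le5(y+y').
\]
The first bound in (b) is trivial if $w_{ji}<w_0$. Otherwise $w_{ij}<w_0$, and $\gamma^+_{ij}\le(13/11)^2w_0/w_{ji}$. The second bound is the first with $i$ and $j$ exchanged.
\end{proof}

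Parts (a) and (b) remain true when the intervals of mature pairs are shrunk, and the next three proofs apply to such intervals as well. We will often use the following consequence of (a) and $L\ge1$, which does not require validity:
\begin{equation}\label{eq:four}
D\le1\quad\Longrightarrow\quad U\le2(L+1/T)+1+1/T\le4L.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:pivot}}
\begin{proof}
The shares $p_S(i)$ sum to one, and $\sum_{k\le K}1/(k\lambda)<1$. So for some $k$ there are $k$ items of $S$ whose shares are each at least $1/(k\lambda)$. Fix these items before the relabeling and call them marked. Their labels form a uniformly random $k$-subset of $[K]$.

Let $n=\lceil\lambda K/k\rceil\le2\lambda K/k$. Consider those intervals $\{1,\dots,n\},\{n+1,\dots,2n\},\dots$ that lie in $[K]$. Each misses all marked items with probability at most $(1-n/K)^k\le e^{-\lambda}$. With probability at least $1-T^{-9}$, each therefore contains a marked item.

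On this event let $j$ be the smallest marked label. For $j\le s\le K$, the set $[s]$ contains at least $\max\{1,\lfloor s/n\rfloor\}\ge s/(2n)$ marked items. Their total share is at least $s/(2nk\lambda)\ge1/\beta_s$. For $s=j$ the only such item is $j$, so also $p_S(j)\ge1/\beta_j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:progress}}
\begin{proof}
Given the past, $S_t\supseteq\{a,b\}$ and $Y_t=1$, the counter $w_{ab}$ increases with probability $p_{S_t}(a)/2$. The sum of $1/N_{ab}$ over all its increments is at most $\sum_{n=0}^{T-1}1/\max\{n,w_0\}\le\lambda$. Fewer than $2K$ counters involve $j$, which proves the first claim.

Write $p=p_S$ and $\Pi=\Pi(S,j)$. By Lemma~\ref{lem:conc}(b),
\begin{equation}\label{eq:D}
p(j)\min\{1,D\}\le p(j)\sum_{i\in S\setminus M}\frac{2w_0}{N_{ji}}\le2w_0\Pi .
\end{equation}

Suppose $D>1$. We have $\sum_{i\in S}\gamma^-_{ij}\le L+1/T\le2L$. By validity, Lemma~\ref{lem:conc}(a) and \eqref{eq:D},
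\[
p(M)=p(j)\sum_{i\in M}\gamma_{ij}\le4Lp(j)\le8w_0L\Pi.
\]
For $i\in S\setminus M$, Lemma~\ref{lem:conc}(b) gives $N_{ij}\le4w_0L$. Hence $p(S\setminus M)\le4w_0L\Pi$. Adding the two bounds proves \eqref{eq:scout}.

Suppose $D\le1$. By validity and \eqref{eq:four}, $1/p(j)\le U\le4L$. For $i\in M$ we have $\gamma_{ij}^+-\gamma^-_{ij}\le\gamma^+_{ij}\delta_{ij}\le2\gamma_{ij}\delta_{ij}$. Thus
\[
\omega\le4p(j)(U-L)\le4p(j)\Big(D+2\sum_{i\in M}\gamma_{ij}\delta_{ij}+\frac2T\Big).
\]
Now \eqref{eq:width} follows from \eqref{eq:D} and $p(j)\gamma_{ij}=p(i)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}
\begin{proof}
Let $\E_t$ denote expectation given the labels, the whole past and $\mu_t$. Put $g_t=\E_t\widehat g_t$.

\emph{Step 1: bounds that always hold.} The set recommended by a regular expert has $L\le x\le\beta_j$. Its pivot is not scouting, so it has $D\le1$. By \eqref{eq:four}, $\omega\le3$, $\omega_B\le4$ and $v\le4$.

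Each of the two rounded logarithms that define the blocks takes at most $\lambda$ values. There are thus at most $\lambda^2$ blocks per pivot, and
\[
\varepsilon_t\le8\lambda^6K\eta=\tfrac12\sqrt{PK/T}\le\tfrac12 .
\]
So $q_t$ is a distribution and $\pi_t\le2q_t$. By \eqref{eq:design}, \eqref{eq:q} and Cauchy--Schwarz, $|H_t|\le1/(\eta\beta_{j(B)})$ on each block $B$. Also $v(1+\omega_B)\le\beta_{j(B)}$ for both kinds of block, since $\beta_j\ge20$. Therefore $|\eta\widehat g_t|\le1$.

Let $e\in B$ and let $\psi$ be a linear function of the features. The definition of $H_t$ gives, with all sums over $B$,
\begin{equation}\label{eq:kernel}
\begin{gathered}
\sum_{e'}q_t(e')H_t(e,e')\psi(e')=\psi(e),\\
\sum_{e'}q_t(e')H_t(e,e')^2=H_t(e,e),\qquad\sum_{e'}q_t(e')H_t(e',e')\le\lambda .
\end{gathered}
\end{equation}
In a scouting block, $H_t=1/q_t(B)$. There $\widehat g_t\ge0$ and $g_t(e)=v(e)F_t(\Theta_{S(e)})$.

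\emph{Step 2: bias in a regular block.} Assume $\cE_t$ and fix a regular block $B$ with pivot $j$. For $e=(j,x)\in B$ put
\[
X=\Theta_{S(e)}/\theta_j,\qquad f(e)=F_t(\theta_jX),\qquad\bar f(e)=F_t(\theta_jx),
\]
\[
\kappa(e)=\sum_{e'\in B}q_t(e')f(e')|H_t(e,e')| .
\]
Both $x$ and $X$ lie in $[L,U]$, so Lemma~\ref{lem:curve}(a) gives $|\bar f(e)-f(e)|\le\omega_Bf(e)$. By Lemma~\ref{lem:curve}(b), $\bar f$ is within $2^{-\lambda}$ on $B$ of a linear function of the features. Using \eqref{eq:kernel} and $|H_t|\le1/\eta$, we obtain
\[
\Big|\sum_{e'\in B}q_t(e')H_t(e,e')f(e')-\bar f(e)\Big|\le\omega_B\kappa(e)+2^{-\lambda}(1+1/\eta).
\]
Set $\zeta=4\cdot2^{-\lambda}(1+1/\eta)=\tO(T^{-5})$. By \eqref{eq:ghat} and $v\le4$,
\begin{equation}\label{eq:bias}
v(e)\bar f(e)-\zeta\ \le\ g_t(e)\ \le\ v(e)\bar f(e)+8\omega_B\kappa(e)+\zeta .
\end{equation}

We bound the first two terms on the right. We have $A/X\le\sum_ir_ip_{S(e)}(i)+\omega$, and Lemma~\ref{lem:curve}(a) gives $\bar f(e)/x\le(1+\omega)f(e)/X$. Since $\omega\le3$,
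\begin{equation}\label{eq:over}
v(e)\bar f(e)\le\cR_t(S(e))+5\omega_Bf(e).
\end{equation}
Within $B$ the values of $x$ differ by a factor of at most $2$, and each $X$ is within a factor $4$ of its $x$. So the values of $f$ differ by a factor of at most $32$. By Cauchy--Schwarz and \eqref{eq:kernel},
\begin{equation}\label{eq:kappa}
\sum_{e\in B}q_t(e)\kappa(e)\le\sqrt\lambda\,q_t(B)\max_Bf\le32\sqrt\lambda\sum_{e\in B}q_t(e)f(e).
\end{equation}

\emph{Step 3: optimism.} Fix a benchmark sequence. By Lemma~\ref{lem:pivot}, all its sets have good pivots with probability at least $1-T^{-8}$. Let $\cE'_t$ be the intersection of this event with $\cE_t$.

Consider a piece with set $S^*$ and good pivot $j$. Let $X^*=\Theta_{S^*}/\theta_j\in[1,\beta_j]$, let $x^*$ be $X^*$ rounded down to the grid, and put $e_t^*=(j,x^*)$ throughout the piece. If there is no good pivot, use any fixed expert. These choices are determined before the first round. We claim that on $\cE'_t$,
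\begin{equation}\label{eq:opt}
g_t(e_t^*)\ge\cR_t(S^*)-\zeta .
\end{equation}
If $e_t^*$ is scouting, its set has total score at least $\theta_jL$, with $L\le\beta_j$. By Lemma~\ref{lem:curve}(a),
\[
g_t(e_t^*)\ge(\beta_j/L)F_t(\theta_jL)\ge F_t(\theta_j\beta_j)\ge\cR_t(S^*).
\]
Otherwise $S^*$ satisfies \eqref{eq:eligible}. Indeed, $L(S^*,j)\le x^*\le U(S^*,j)$ because $L(S^*,j)$ is a grid point, and
\[
\sum_{i\in S^*\cap[s]}u_{ij}\ge X^*p_{S^*}([s])\ge x^*/\beta_s\qquad(s\ge j).
\]
So $e_t^*$ is regular, and by the maximality of $A$ and Lemma~\ref{lem:curve}(a),
\[
v(e_t^*)\bar f(e_t^*)\ge\sum_{i\in S^*}r_i\gamma_{ij}\,\frac{F_t(\theta_jx^*)}{x^*}\ge\sum_{i\in S^*}r_i\gamma_{ij}\,\frac{F_t(\theta_jX^*)}{X^*}=\cR_t(S^*).
\]
Together with \eqref{eq:bias}, this proves \eqref{eq:opt}.

\emph{Step 4: exponential weights.} Let $W_t=\langle\pi_t,\widehat g_t+\eta\widehat g_t^{\,2}\rangle$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
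\[
\log\pi_{t+1}(e)\ge\log\pi_t(e)+\eta\widehat g_t(e)-\eta W_t-2/T .
\]
Sum this over each piece, using $1/(T|\cX|)\le\pi_t(e)\le1$ and $|\cX|\le4\lambda^3K^2T$. With $\xi_t=g_t(e_t^*)-\E_tW_t$, we get
\begin{equation}\label{eq:hedge}
\E\sum_t\xi_t\lesssim P\lambda/\eta=\tO(\sqrt{PKT}).
\end{equation}

Next we bound $\E_tW_t$ on $\cE_t$, using $\pi_t\le2q_t$ for the error terms. For scouting experts, $\eta\widehat g_t^{\,2}\le\widehat g_t$. Their total contribution is thus at most $4\E_t[Y_tv(e_t)\ind\{e_t\text{ scouting}\}]$.

For regular experts, \eqref{eq:kernel} gives $\E_t\widehat g_t(e)^2\le400H_t(e,e)$. Their second-order terms contribute at most $800\eta K\lambda^3$. For their first-order terms we use \eqref{eq:bias}--\eqref{eq:kappa}, the bound $\omega_B\le2(\omega+1/T)$, and
\[
\sum_{e\in\cX}\pi_t(e)\cR_t(S(e))\le\E_t\cR_t(S_t)+\varepsilon_t.
\]
Combining these bounds with \eqref{eq:opt}, on $\cE'_t$ we have
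\begin{align}
\cR_t(S_t^*)-\E_t\cR_t(S_t)-\xi_t\ \lesssim\ {}&\varepsilon_t+\zeta+\eta K\lambda^3+\E_t\big[Y_tv(e_t)\ind\{e_t\text{ scouting}\}\big]\notag\\
&+\sqrt\lambda\,\E_t\big[I_t\big(\omega(S_t,j_t)+1/T\big)\big].\label{eq:round}
\end{align}

\emph{Step 5: summing.} The left side of \eqref{eq:round} is always at most $1+3/\eta$. Rounds in which $\cE_t'$ fails therefore contribute $\tO(1)$ in expectation. The first three terms on the right sum to $\tO(\sqrt{PKT})$. By Lemma~\ref{lem:progress},
\begin{align*}
\E\sum_tY_tv(e_t)\ind\{\cE_t,\ e_t\text{ scouting}\}&\le12w_0\sum_j\beta_j\,\E\sum_tY_t\Pi_t(S_t,j)=\tO(K^2),\\
\E\sum_tI_t\,\omega(S_t,j_t)&\le32w_0K^2\lambda+8\Delta+8 .
\end{align*}
Adding \eqref{eq:hedge} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:open}}
\begin{proof}
Let $\cE_t$ be the event that the intervals of round $t$ are valid. Suppose $I_t=1$, and write $p=p_{S_t}$ and $j=j_t$. Then $1/p(j)\le U\le4L\le4\beta_j$. By Jensen's inequality and Lemma~\ref{lem:conc}(a),
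\[
\Big(\sum_{i\in M}p(i)\delta_{ij}\Big)^2\le50\lambda\sum_{i\in M\setminus\{j\}}p(i)\Big(\frac1{N_{ij}}+\frac1{N_{ji}}\Big)\le\frac{50\lambda\,\Pi_t(S_t,j)}{p(j)}\le200\lambda\beta_j\Pi_t(S_t,j).
\]
By Lemma~\ref{lem:progress}, the expected sum of these squares is $\tO(K\sum_j\beta_j)=\tO(K^2)$. Cauchy--Schwarz gives $\Delta=\tO(K\sqrt T)$. Apply Lemma~\ref{lem:reduction}, and note that $\Reg_T(P)\le T$ and $\min\{T,K^2\}\le K\sqrt T$. The running time is treated in Appendix~\ref{app:time}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Call a certificate \emph{correct} if $|y_{ab}-\log\gamma_{ab}|$ is at most its radius. Let $\cE_t$ be the event that the intervals \eqref{eq:interval} are valid in rounds $1,\dots,t$ and that all certificates issued before round $t$ are correct.

On $\cE_t$ the refined intervals are valid in rounds $1,\dots,t$. By Lemma~\ref{lem:conc}(a), every offset assigned in these rounds then satisfies
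\begin{equation}\label{eq:offset}
\gamma_{ab}/2\le c_{ab}\le2\gamma_{ab}.
\end{equation}

\begin{lemma}\label{lem:sealed}
Against an item-blind adversary, $\P(\cE_t^c)\le4T^{-7}$ for every $t\le T$.
\end{lemma}
\begin{proof}
Define the \emph{public record} to consist of the labels, the adversary's private randomness, and the following data so far: the experts drawn, the sets offered, the indicators $Y_t$, the coins, the outcomes of open rounds, the scales drawn, the unordered pairs recorded (or the fact that none was), and the bits opened. All offsets, intervals, weights, graphs and chosen paths are functions of this record. So is $\mu_t$, because the adversary is item-blind.

We claim that, given the public record, the unopened bits are independent, and a bit of the pair $\{a,b\}$ says $a$ with probability
\[
\alpha_{ab}=\frac{\gamma_{ab}}{\gamma_{ab}+c_{ab}} .
\]
We argue by induction over additions to the record. Consider first an addition other than the opening of envelopes. Given the record and the existing bits, its law depends only on the record and the fixed vector $\theta$. It therefore leaves the conditional law of those bits unchanged. If the addition is a pair $\{a,b\}$, the conditional odds of the new bit, given the record and all earlier bits, are
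\[
\frac{\theta_a\,\sigma(b\mid a)}{\theta_b\,\sigma(a\mid b)}=\gamma_{ab}\,\frac{c_{ba}z_b+z_a}{c_{ab}z_a+z_b}=\frac{\gamma_{ab}}{c_{ab}} .
\]
Finally, opening envelopes reveals a set of bits determined by the record. By independence, this leaves the law of the others unchanged. The claim follows.

Now condition on the public record just before $n_h$ paths are opened. Suppose all offsets satisfy \eqref{eq:offset}, an event determined by the record. Each envelope on the paths has $\alpha=\alpha_{ab}\in[\frac13,\frac23]$, $|Z_{ab}|\le\lambda$, and
\[
\E Z_{ab}=\sum_{k=1}^\lambda\frac{\alpha^k-(1-\alpha)^k}{k}.
\]
The infinite series sums to $\log\frac{\alpha}{1-\alpha}=\log\gamma_{ab}-\log c_{ab}$, and its tail is at most $(2/3)^\lambda\le T^{-4}$ in absolute value.

The true log-ratios telescope along each path. The certificate's estimate thus has bias at most $\lambda T^{-4}\le2^{-h-1}$, where we used $4^h\le n_h\le T$. Its random part is a sum of at most $n_h\lambda$ independent terms, each in $[-\lambda/n_h,\lambda/n_h]$. By Hoeffding's inequality, it deviates from its mean by more than $2^{-h-1}$ with probability at most
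\[
2\exp\Big(-\frac{n_h4^{-h}}{8\lambda^3}\Big)=2e^{-\lambda}.
\]

At most one certificate is issued per round. If the intervals \eqref{eq:interval} are always valid, the first incorrect certificate is issued while \eqref{eq:offset} holds. Hence $\P(\cE_t^c)\le2T^{-7}+2Te^{-\lambda}\le4T^{-7}$.
\end{proof}

The next lemma is deterministic.

\begin{lemma}\label{lem:count}
For each $s$ and $h$, at most $12s\lambda^2n_h+\lambda s^2$ bits are recorded at scale $s$ for pairs whose level at that time is $h$.
\end{lemma}
\begin{proof}
An edge is added to $C_{s,h}$ only when its endpoints are more than $\lambda$ edges apart. So $C_{s,h}$ has no cycle of length at most $\lambda+1$. By Lemma~\ref{lem:girth} it has at most $2s$ edges. With $n=n_h\lambda$, at most $2s$ envelopes are therefore discarded at this scale and level, and at most $2sn$ are opened.

Let $G$ be the final state of $G_{s,h}$. When an edge $f$ of $G$ was inserted, the greedy search found fewer than $n_h$ paths. Let $B_f$ be the set of their edges. Then $|B_f|<n$ and $f\notin B_f$. Moreover, $B_f$ meets every path of at most $\lambda$ edges that joined the endpoints of $f$ just before the insertion.

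Select each edge of $G$ independently with probability $1/(2n)$. Retain a selected edge $f$ if no edge of $B_f$ was selected. Each edge is retained with probability at least $1/(4n)$. The retained edges contain no cycle of length at most $\lambda+1$. Indeed, if $f$ were the last-inserted edge of such a cycle, the rest of the cycle would have been present at its insertion and would meet $B_f$. Lemma~\ref{lem:girth} now gives $|G|/(4n)\le2s$.

In total, at most $2s+2sn+8sn\le12sn$ envelopes become full at level $h$, and each holds $\lambda$ bits. The level of a pair never decreases. So each pair has at most one further envelope containing bits recorded at level $h$: the one in use when its level passes $h$, or at the end. There are at most $s^2$ pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:reduction} and~\ref{lem:sealed}, it suffices to prove $\Delta=\tO(\sqrt{KT}+K^2)$.

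\emph{Step 1: distances and levels.} Let $d=\min\{1,\dist\}$, which satisfies the triangle inequality. On $\cE_t$, mature pairs have $\delta_{ij}\le2d(i,j)$. If a pair has level $h$ at some scale $s$, then
\begin{equation}\label{eq:level}
d(a,b)\le2\lambda2^{-h}.
\end{equation}
For $h\ge2$ this follows from the short path in $C_{s,h-1}$, and for $h=1$ it is trivial. Levels are at most $\lambda$, because $C_{s,h}$ is empty when $4^h>T$.

\emph{Step 2: a chain to the pivot.} Condition on the past, $e_t=(j,x)$ and $Y_t$, and suppose $I_t=1$. Write $p=p_{S_t}$ and $V_s=M(S_t,j)\cap[s]$. Let $s_0\le2j$ be the smallest scale that is at least $j$. Put $V_{s_0}'=\{j\}$, and $V_s'=V_{s/2}$ for scales $s>s_0$. We claim that
\begin{equation}\label{eq:mass}
p(V_s')\ge\frac{s}{128\lambda^2K}\qquad\text{for every scale }s\ge s_0 .
\end{equation}
By \eqref{eq:four}, $1/p(j)\le U\le4x\le4\beta_j$, which proves the case $s=s_0$. For $s>s_0$ we have $j\le s/2\le K$. Then \eqref{eq:eligible}, $D\le1$ and $j\in V_s'$ give
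\[
\frac{x}{\beta_{s/2}}\le\sum_{i\in S_t\cap[s/2]}u_{ij}\le2\sum_{i\in V_s'}\gamma_{ij}+2\le4\sum_{i\in V'_s}\gamma_{ij}=\frac{4p(V_s')}{p(j)}\le16x\,p(V_s').
\]
This proves \eqref{eq:mass}.

For the analysis only, draw independent items $a_s\sim p(\cdot\mid V_s)$ for the scales $s\ge s_0$, and put $a_{s_0/2}=j$. Let $Q_{t,s,h}$ be the probability that $a_s\ne a_{s/2}$ and that this pair has level $h$ at scale $s$ at the start of the round. Explicitly,
\[
Q_{t,s,h}=\sum_{a\in V_s}\ \sum_{b\in V_s'\setminus\{a\}}\frac{p(a)p(b)}{p(V_s)p(V_s')}\,\ind\{\{a,b\}\text{ has level $h$ at scale }s\}.
\]
Set $Q_{t,s,h}=0$ if $s<s_0$ or $I_t=0$. Since $V_{2^J}=M$, the triangle inequality and \eqref{eq:level} give
\begin{equation}\label{eq:chain}
\sum_{i\in M}p(i)\delta_{ij}\le2\,\E\,d(a_{2^J},j)\le2\sum_{s\ge s_0}\E\,d(a_s,a_{s/2})\le4\lambda\sum_{s,h}2^{-h}Q_{t,s,h},
\end{equation}
where the expectations are over the items $a_s$.

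\emph{Step 3: every link is sampled often enough.} At scale $s$, \eqref{eq:offset} gives $z_a\le2p(V_s)/p(a)$ and $c_{ab}\le2p(a)/p(b)$. Hence
\[
\sigma(b\mid a)\ge\frac{p(b)}{6p(V_s)}.
\]
The round is sealed and uses scale $s$ with probability $1/(2J)$. Independently, item $a$ is the one sold with probability $p(a)$. By \eqref{eq:mass} and $J\le\lambda$, the conditional probability of recording a bit at scale $s$ and level $h$ is therefore at least
\[
\frac{p(V_s')}{12J}\,Q_{t,s,h}\ge\frac{s}{1536\lambda^3K}\,Q_{t,s,h}.
\]
Summing over $t$ and applying Lemma~\ref{lem:count}, with $s\le2K$, we find
\[
\E\sum_tQ_{t,s,h}\le\frac{1536\lambda^3K}{s}\big(12s\lambda^2n_h+\lambda s^2\big)=\tO(K4^h+K^2).
\]

\emph{Step 4: summing.} The same expectation is at most $T$, and $\min\{T,K4^h\}\le2^h\sqrt{KT}$. Thus
\[
2^{-h}\,\E\sum_tQ_{t,s,h}=\tO(\sqrt{KT}+K^2).
\]
There are at most $\lambda^2$ pairs $(s,h)$, so \eqref{eq:chain} gives $\Delta=\tO(\sqrt{KT}+K^2)$.
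\end{proof}

\subsection{Running time under a capacity constraint}\label{app:time}
There are polynomially many experts. The designs, weight updates and path searches take polynomially many arithmetic operations. It remains to compute the recommendations, which we do by dynamic programming over the items in label order, forcing $j$ to be included.

For the scouting test, the state is the number of items chosen and the partial sum $L\le\beta_j$. For each state we store the largest attainable $D$ and a set attaining it.

For an expert $(j,x)$ that is not scouting, the state is the number of items chosen and the partial sums $L$ and $U$. For each state we store the largest attainable $A$ and a set attaining it. By \eqref{eq:four} we may discard states with $L>x$ or $U>4x$. After processing label $s\ge j$, we also discard states with $U<x/\beta_s$, which enforces the last condition of \eqref{eq:eligible}. At the end we keep the states of allowed cardinality with $U\ge x$.

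The partial sums in the states are multiples of $1/(KT)$ bounded by $16\lambda^2K$. Both programs therefore have $\mathrm{poly}(K,T)$ states and solve their problems exactly. \qed

\end{document}
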